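\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\Kp}{\mathbf{K}^+}
\newcommand{\Kxp}{\mathbf{K4}^+}
\newcommand{\Sxp}{\mathbf{S4}^+}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\RC}{\mathbf{RC}}
\newcommand{\Grz}{\mathbf{Grz}}
\newcommand{\Grzt}{\mathbf{Grz.2}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\D}{\Diamond}
\newcommand{\tto}{\twoheadrightarrow}
\newcommand{\arr}[1]{\xrightarrow{#1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Maximal modal companions of strictly positive logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the strictly positive logic of a word rewriting system over a finite alphabet, with nonempty left-hand sides, never has a greatest modal companion. It has continuum many maximal companions if the right-hand sides are also nonempty and either the alphabet has one letter or every word has finitely many descendants. The reflection calculus also has continuum many. For $\Kp$ and $\Kxp$ we construct maximal companions that are decidable and have the finite model property. Finally, $\Sxp$ has no greatest companion, and the intersection of its maximal companions is exactly $\Grzt$.
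\end{abstract}

A modal formula is \emph{strictly positive} (below, simply \emph{positive}) if it contains only variables, $\top$, conjunctions and diamonds. A normal modal logic is a \emph{modal companion} of a positive logic $P$ if the implications between positive formulas that it proves are exactly those of $P$.

This notion is modelled on the theory of superintuitionistic logics, each of which has a greatest modal companion \cite{MaxRyb,Blo76,Esa76}. For intuitionistic logic it is Grzegorczyk's logic $\Grz$. Beklemishev \cite[Problems 2 and 3]{Bek15} asked whether greatest companions can fail to exist for positive logics, in particular for $\Kp$ and $\Kxp$, and whether $\GL$ is a maximal companion of $\Kxp$. He remarked that no specific maximal companion was known unless it was also the least one. Svyatlovskiy \cite{Svy22} later showed that $\Kxp$ has no greatest companion.

We show that this failure is a general phenomenon. It occurs for all the logics associated in \cite{Bek15} with word rewriting systems, provided the alphabet is finite and the left-hand sides are nonempty (Theorem~\ref{nogreat}). For two large classes of such systems, and for the reflection calculus, we obtain continuum many maximal companions (Theorems~\ref{cont} and~\ref{rc}). We then prove two positive results. The logics $\Kp$ and $\Kxp$ have decidable maximal companions (Theorem~\ref{dec}). For $\Sxp$, the formulas that belong to all maximal companions are exactly the theorems of $\Grzt$ (Theorem~\ref{grz}).

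\section{Strictly positive logics and modal companions}

Fix a finite nonempty alphabet $\Sigma$, whose letters are read as diamonds. Positive formulas are given by
$$A::=p\mid\top\mid A\land A\mid aA\qquad(a\in\Sigma).$$
We write $d(A)$ for the modal depth of $A$. The calculus $\Kp$ has the axioms $A\vdash A$, $A\vdash\top$, $A\land B\vdash A$ and $A\land B\vdash B$. Its rules are transitivity, introduction of $\land$ on the right, and monotonicity of the diamonds. A \emph{positive logic} is a set of sequents containing these axioms and closed under these rules and substitution.

In the language with one diamond, $\Kxp$ is obtained by adding $\D\D p\vdash\D p$, and $\Sxp$ by further adding $p\vdash\D p$. The logics $\mathbf K$, $\mathbf{K4}$, $\mathbf{S4}$ are companions of $\Kp$, $\Kxp$, $\Sxp$, respectively (see \cite{Das12,Bek15,KKTWZ}). By Zorn's lemma, every companion of a positive logic is contained in a maximal one.

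Greek letters $\phi,\psi,\dots$ denote arbitrary modal formulas. We put $\D\phi=\bigvee_{a\in\Sigma}a\phi$, $\Box=\neg\D\neg$ and $\D^{\le k}\phi=\bigvee_{i\le k}\D^i\phi$. In a Kripke frame, $x\arr{u}y$ means that there is a path from $x$ to $y$ labelled by the word $u$. We say that $x$ \emph{sees} $y$ if there is an edge from $x$ to $y$. The \emph{height} of a point is the supremum of the lengths of the paths starting at it. A \emph{dead end} is a point of height $0$. The logic of a frame or a class of frames $\cW$ is denoted $\Log(\cW)$.

Let a positive logic $P$ be given. Call $\phi$ \emph{unavoidable} in $\cW$ if there are positive formulas $A,B$ with $A\nvdash_PB$, a number $k$, and a substitution instance $\phi'$ of $\phi$ such that
$$\cW\models A\land\neg B\to\D^{\le k}\phi'.$$

\begin{lemma}\label{unav}
If $\phi$ is unavoidable in $\cW$, then no companion of $P$ extending $\Log(\cW)$ contains $\neg\phi$.
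\end{lemma}

\begin{proof}
Such a logic would contain $\neg\D^{\le k}\phi'$, and hence $A\to B$.
\end{proof}

\begin{lemma}\label{many}
Let $\phi_n$ $(n\in\omega)$ be formulas and $W_S$ $(S\subseteq\omega)$ frames such that each $\Log(W_S)$ is a companion of $P$. Suppose that in $W_S$ the formula $\phi_n$ is unavoidable for $n\in S$ and unsatisfiable for $n\notin S$. Then $P$ has $2^{\aleph_0}$ maximal companions.
\end{lemma}

\begin{proof}
Extend $\Log(W_S)$ to a maximal companion. It contains $\neg\phi_n$ iff $n\notin S$.
\end{proof}

\section{Word rewriting systems}

A \emph{word rewriting system} $R$ is a set, possibly infinite, of rules $u\mapsto v$ with $u,v\in\Sigma^*$. We write $u\tto v$, and call $v$ a \emph{descendant} of $u$, if $u$ rewrites to $v$ in zero or more steps. Following \cite{Bek15}, let $L_R$ be the extension of $\Kp$ by the axioms $up\vdash vp$ for all rules $u\mapsto v$ of $R$. A frame validates $L_R$ iff $x\arr{u}y$ implies $x\arr{v}y$ for each rule. The logics $\Kp$ and $\Kxp$ correspond to $R=\emptyset$ and $R=\{aa\mapsto a\}$.

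\begin{theorem}\label{nogreat}
Let $R$ be a system over a finite alphabet with nonempty left-hand sides. If some right-hand side is empty, then $L_R$ has no modal companion. Otherwise it has modal companions, but no greatest one.
\end{theorem}

Some restriction on the left-hand sides is necessary: for $R=\{a\mapsto\eps,\ \eps\mapsto a\}$ over $\{a\}$, the logic axiomatized by $p\leftrightarrow ap$ is the only companion.

Call $R$ \emph{bounded} if every word has finitely many descendants. Examples are all systems that do not increase length, and all finite terminating systems.

\begin{theorem}\label{cont}
Let $R$ be a system over a finite alphabet in which both sides of each rule are nonempty. If $R$ is bounded, or if the alphabet has one letter, then $L_R$ has $2^{\aleph_0}$ maximal modal companions.
\end{theorem}

Theorem~\ref{cont} is proved in the next two sections. We first describe two kinds of frames for $L_R$, assuming that both sides of each rule are nonempty. The symbol $\vdash$ refers to $L_R$.

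A \emph{theory} is a nonempty set of positive formulas closed under $\vdash$ and $\land$. We identify a formula with the theory it generates, and write $X\vdash Y$ for $X\supseteq Y$. Let $uY$ be the theory generated by $\{uA:A\in Y\}$. Then $u(vY)=(uv)Y$, and $u\tto v$ implies $uY\vdash vY$.

The \emph{canonical frame} $\cC$ consists of all theories, with $X\arr{b}Y$ iff $X\vdash bY$. Let $\cC_0$ be its subframe consisting of formulas. In both frames, for nonempty $u$,
$$X\arr{u}Y\iff X\vdash uY,$$
because the theories $u'Y$, where $u'$ is a suffix of $u$, can serve as intermediate points. So both frames validate $L_R$. The point $\top$ is a dead end, since a frame without edges validates $L_R$. Every point that is not a dead end sees $\top$.

\begin{lemma}\label{retr}
Let $W$ be a frame for $L_R$ containing $\cC_0$ as a subframe. Suppose that $\pi:W\to\cC$ preserves labelled edges and is the identity on $\cC_0$. Then $\Log(W)$ is a companion of $L_R$.
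\end{lemma}

\begin{proof}
Make $p$ true at $w$ iff $\pi w\vdash p$. By induction on $B$, if $w\models B$ then $\pi w\vdash B$, and the converse holds for $w\in\cC_0$. So if $A\nvdash B$, the point $A$ refutes $A\to B$.
\end{proof}

A positive formula $A$ is represented in the usual way by a finite tree, whose edges carry letters and whose nodes carry sets of variables. The \emph{tree model} of $A$ has the points $(t,y)$, where $t\in\Sigma^*$ and $y$ is a node. A variable is true exactly at the points $(\eps,y)$ such that $y$ carries it. We put $(t,y)\arr{b}(t',y')$ iff there is a path, possibly empty, from $y$ to $y'$ whose label $w$ satisfies $tw\tto bt'$.

The same equivalence then holds for any nonempty word in place of $b$, with the intermediate points taken over $y'$. Hence the frame validates $L_R$. The formula $A$ is true at $(\eps,\mathrm{root})$. Every successor of this point lies over one of the branches issuing from the root, and so does everything reachable from that successor.

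\begin{proof}[Proof of Theorem~\ref{nogreat}]
Suppose $u\mapsto\eps$ is a rule. A companion of $L_R$ would contain $u\neg p\to\neg p$, and therefore $p\land u\top\to up$. Consider the semilattice $\{0<\frac12<1\}$ with $\top=1$, in which every diamond sends $1$ to $1$ and the other elements to $0$. It validates $L_R$, as all left-hand sides are nonempty. It refutes $p\land u\top\vdash up$ at $p=\frac12$. So there is no companion.

Now let all sides be nonempty. By Lemma~\ref{retr}, $\Log(\cC)$ is a companion. In view of Theorem~\ref{cont} we may assume that some word $w$ has infinitely many descendants. Then $w\top$ belongs to the set $H$ of theories of infinite height.

Every $X\in H$ has a successor in $H$. Indeed, K\"onig's lemma gives an infinite word $b\xi$ such that $X\vdash bt\top$ for all prefixes $t$ of $\xi$. The formulas $t\top$ generate the required successor.

Let $W$ be the disjoint union of $\cC$ and a copy $H'=\{Y':Y\in H\}$ of its subframe $H$, with additional edges $X\arr{b}Y'$ whenever $X\vdash bY$. Let $\pi:W\to\cC$ be the projection. For nonempty $u$ and any $x\in W$ we have $x\arr{u}Y'$ iff $\pi x\vdash uY$. No path leads from $H'$ to $\cC$. Thus $W$ validates $L_R$, and $\Log(W)$ is a companion.

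The formula $\sigma_0=\D\top\land\Box\D\top$ holds throughout $H'$. If $x\models w\top$, then $\pi x\in H$, so $x$ sees a point of $H'$. Since $w\top\nvdash p$, the formula $\sigma_0$ is unavoidable in $W$. But $\cC\models\neg\sigma_0$. By Lemma~\ref{unav}, no companion contains both $\Log(\cC)$ and $\Log(W)$.
\end{proof}

\section{Bounded systems}

Here we prove Theorem~\ref{cont} for bounded $R$. A point of $\cC_0$ that sees a formula also sees all weaker formulas. We shall add points violating this property, at heights prescribed by a set $S$.

Let $\lambda(n)$ be the greatest length of a descendant of a word of length at most $n$. Let $h(A)$ be the height of $A$ in $\cC_0$. If $A\vdash u\top$, then the tree model shows that $w\tto ut$ for some $t$ and some $w$ with $|w|\le d(A)$. Hence
\begin{equation}\label{height}
d(A)\le h(A)\le\lambda(d(A)).
\end{equation}
Fix $a\in\Sigma$. There are two cases.
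\begin{description}
\item[Case 1.] There are arbitrarily long words $u$ with $au\top\nvdash aa\top$. Put $l=1$.
\item[Case 2.] There is $l\ge1$ such that $au\top\vdash aa\top$ whenever $|u|\ge l$. Fix such an $l$.
\end{description}
Call $z\in\cC_0$ \emph{low} if $h(z)<l$. Starting with $K_{-1}=0$, choose numbers $m_n,M_n,K_n$ and words $u_n$ so that
$$m_n>\max(K_{n-1},\lambda(l+2)),\quad M_n=\lambda(m_n),\quad |u_n|>M_n,\quad K_n=\lambda(\lambda(1)+|u_n|).$$
Put $E_n=u_n\top$. In Case 1 we also require $aE_n\nvdash aa\top$. Define
\begin{align*}
\theta_n&=aa(p\land\Box^l\bot)\land\D^{m_n}\top,\\
\phi_n&=\Box^{K_n+1}\bot\land a\theta_n\land\neg a(\theta_n\land\Box^{M_n+1}\bot).
\end{align*}

The frame $W_S$ consists of $\cC_0$ and the \emph{new points} $[t,z,n]$, where $n\in S$, $z$ is low, and $t$ is a suffix (possibly empty) of a descendant of $a$. Let $\pi$ be the identity on $\cC_0$, and let
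$$\pi[t,z,n]=t(aaz\land E_n).$$
For $A\in\cC_0$ and $w\in W_S$, the edges are as follows:
\begin{enumerate}
\item $A\arr{b}w$ if $A\vdash b\,\pi w$;
\item $[t,z,n]\arr{b}w$ if $taaz\vdash b\,\pi w$ or $tE_n\vdash b\,\pi w$;
\item $[t,z,n]\arr{b}[t',z,n]$ if $t\tto bt'$.
\end{enumerate}

\begin{lemma}\label{WS}
$\Log(W_S)$ is a companion of $L_R$. A point $A\in\cC_0$ has height $h(A)$ in $W_S$, and the height of $[t,z,n]$ lies between $|u_n|$ and $K_n$.
\end{lemma}

\begin{proof}
The map $\pi$ preserves edges. We claim that clauses 1--3, with a nonempty word $u$ in place of $b$, describe $\arr{u}$ exactly.

Every $u$-path satisfies one of the clauses, by induction on $|u|$. If its first edge is of type 1 or 2, apply $\pi$ to the rest of the path. If it is of type 3, apply the induction hypothesis to the rest and use $t\tto bt'$. Conversely, let $u=bu'$ with $u'$ nonempty. In clauses 1 and 2 one can pass through the formula $u'\pi w$, and in clause 3 through $[u't',z,n]$.

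Each clause is preserved when $u$ is rewritten. So $W_S$ validates $L_R$, and Lemma~\ref{retr} applies. The height of any point $w$ is at most $h(\pi w)$, which by (\ref{height}) gives the upper bounds. Finally, $[t,z,n]\arr{tu_n}\top$.
\end{proof}

In particular, the points of $W_S$ of height less than $l$ are exactly the low formulas.

\begin{lemma}
If $n\notin S$, then $\phi_n$ is unsatisfiable in $W_S$.
\end{lemma}

\begin{proof}
Suppose $w\models\phi_n$. The height of $w$ lies between $m_n$ and $K_n$. By Lemma~\ref{WS} no new point has such a height, so $w\in\cC_0$.

Choose $y$ with $w\arr{a}y\models\theta_n$. Then $\pi y\vdash aaz\land t\top$ for some low $z\models p$ and some word $t$ of length $m_n$. Therefore $w\arr{a}aaz\land t\top$. This point satisfies $\theta_n$, and its height is at most $M_n$ by (\ref{height}). This contradicts $w\models\phi_n$.
\end{proof}

Now let $n\in S$. We need two lemmas to show that $\phi_n$ is unavoidable.

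\begin{lemma}\label{sat}
Suppose that, under some valuation, a low point $z$ satisfies $p$ and the point $aE_n$ refutes $aaap$. Then $[a,z,n]\models\phi_n$.
\end{lemma}

\begin{proof}
The point $[a,z,n]$ has height at most $K_n$, and its $a$-successor $[\eps,z,n]$ satisfies $\theta_n$. Let $y$ be any $a$-successor of it. If the edge is of type 3, the height of $y$ exceeds $M_n$. If $aaaz\vdash a\,\pi y$, the height of $y$ is at most $\lambda(l+2)<m_n$, so $y\nvDash\theta_n$. If $aE_n\vdash a\,\pi y$, then $aE_n\arr{a}y$, so $y\nvDash aap$ and again $y\nvDash\theta_n$.
\end{proof}

\begin{lemma}\label{long}
Let $r=\lambda(1)+3$, and let $D$ be a positive formula. If $x\arr{a^r}y$ and $\pi y\vdash D$, then $x\arr{a^{r-1}}w$ for every $w$ with $\pi w=aD$.
\end{lemma}

\begin{proof}
A run of $k$ edges of type 3 gives $t\tto a^kt'$ for a suffix $t$ of a descendant of $a$. So $k\le\lambda(1)$. Hence, for some $i\le r-2$, the $i$th edge of the path is of type 1 or 2. Its target $x_i$ can then be replaced by $\pi x_i\in\cC_0$. We have $\pi x_i\vdash a^{r-i-1}\pi w$ and $r-i-1\ge1$, so $\pi x_i\arr{a^{r-i-1}}w$.
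\end{proof}

In Case 1 consider the unprovable sequent $a^r(aa\top\land E_n)\vdash q$. By Lemma~\ref{long}, every point satisfying its antecedent reaches $[a,\top,n]$ in $r-1$ steps. The point $aE_n$ refutes $aaa\top$ by the choice of $u_n$. So $[a,\top,n]\models\phi_n[\top/p]$ by Lemma~\ref{sat}, and $\phi_n$ is unavoidable.

In Case 2 put
\begin{align*}
A_1&=a^r(a(q\land ap)\land E_n), & B_1&=a^{r+1}(q\land aa\top),\\
A_2&=a^rE_n, & B_2&=a^{r+2}p,\\
A&=a(A_1\land B_2)\land a(A_2\land B_1), & B&=a(B_1\land B_2).
\end{align*}
The tree model of $A$ shows that $A\nvdash B$. Over the second branch $p$ is false, so $B_2$ fails there. Over the first branch $q$ holds at just one point. That point refutes $aa\top$, because $a\tto aat$ would contradict boundedness. So $B_1$ fails over the first branch.

Let $x\models A\land\neg B$ in $W_S$. Then $x$ sees points $x_i\models A_i\land\neg B_i$ for $i=1,2$. By Lemma~\ref{long}, $x_2\arr{a^{r-1}}aE_n$. Hence $aE_n\nvDash aaap$. There is also a path
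$$x_1\arr{a^r}y\arr{a}y'\arr{a}z$$
with $y\models E_n$, $y'\nvDash aa\top$ and $z\models p$. The point $z$ is low: otherwise $y'\models au\top$ for some $u$ of length $l$, which implies $y'\models aa\top$.

As $\pi y\vdash aaz\land E_n$, Lemma~\ref{long} gives $x_1\arr{a^{r-1}}[a,z,n]$. By Lemma~\ref{sat}, $x\models\D^r\phi_n$. So $\phi_n$ is unavoidable in this case too, and Lemma~\ref{many} proves Theorem~\ref{cont} for bounded systems.

\begin{corollary}
$\Kp$ has $2^{\aleph_0}$ maximal companions, and $\Kxp$ has $2^{\aleph_0}$ maximal companions containing $\GL$.
\end{corollary}

\begin{proof}
Both systems are bounded. For $R=\{aa\mapsto a\}$ the frames $W_S$ are transitive and all their points have finite height, so they validate $\GL$.
\end{proof}

\section{One-letter systems and the reflection calculus}

For the remaining case of Theorem~\ref{cont} we use the Rieger--Nishimura ladder. The frame $G_S$ has a dead end $d$, points $s_i$ for $i\in\omega$, and points $e_n$ for $n\in S$. The point $s_i$ sees itself, all $s_j$ with $j\le i-2$, and also $d$ if $i\ge1$. The point $e_n$ sees $d,s_0,\dots,s_{n+1}$. This relation is transitive and dense. Put
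\begin{gather*}
\sigma_0=\D\top\land\Box\D\top,\qquad \sigma_1=\D\top\land\neg\D\sigma_0,\qquad
\sigma_{i+2}=\D\sigma_i\land\neg\sigma_i\land\neg\D\sigma_{i+1},\\
\chi_n=\D\sigma_0\land\D\sigma_n\land\D\sigma_{n+1}\land\neg\D\sigma_{n+2}\land\neg\D\sigma_{n+3},\\
A_*=\bigwedge_{i<3}\D\bigwedge_{j<3,\ j\ne i}\D p_j,\qquad B_*=\D\bigwedge_{j<3}\D p_j.
\end{gather*}
Let $F$ be a frame in which every point of finite positive height sees a dead end. Form $F_S$ by adding $G_S$ to $F$ and letting every point of $F$ of infinite height see all of $G_S$.

\begin{lemma}\label{ladder}
If $n\notin S$, then $\chi_n$ is unsatisfiable in $F_S$. If $n\in S$, then $A_*\land\neg B_*\to\D\chi_n$ is valid at every point of $F_S$ of infinite height.
\end{lemma}

\begin{proof}
By induction, among $d,s_0,s_1,\dots$ the formula $\sigma_i$ holds only at $s_i$. If $s_j$ sees $s_n$ and $s_{n+1}$, then $j\ge n+3$, so $s_j$ sees $s_{n+2}$ or $s_{n+3}$. Also, $e_m\models\chi_n$ iff $m=n$. A point of $F$ refutes $\D\sigma_0$ if its height is finite, and satisfies $\D\sigma_{n+2}$ otherwise. So $\chi_n$ holds at $e_n$, if this point exists, and nowhere else.

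Among any three terms from $d,s_0,s_1,\dots$, two have successor sets comparable under inclusion. Hence $A_*\to B_*$ is valid in $G_S$. A point of infinite height refuting it therefore lies in $F$ and sees $e_n$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{cont}]
Let $\Sigma=\{a\}$, and let $w$ have infinitely many descendants. Take $F=\cC$. The theory $\Omega$ generated by all $a^k\top$ has infinite height and is seen by every point of infinite height. Going through $\Omega$, such a point has paths of all positive lengths to each point of $G_S$. Since $G_S$ is transitive and dense, $F_S$ validates $L_R$. Sending $G_S$ to $\Omega$, we see from Lemma~\ref{retr} that $\Log(F_S)$ is a companion.

Every point satisfying $w\top$ has infinite height. The tree model shows that $w\top\land A_*\nvdash B_*$, as each branch omits some $p_j$. Apply Lemmas~\ref{ladder} and~\ref{many}.
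\end{proof}

The reflection calculus $\RC$ has diamonds $\langle0\rangle,\langle1\rangle,\dots$. It is the positive logic of the frames with transitive relations $R_0\supseteq R_1\supseteq\cdots$ in which $xR_ny$ and $xR_mz$ imply $yR_mz$ for $m<n$ (see \cite{Das12,Bek14}).

\begin{theorem}\label{rc}
$\RC$ has $2^{\aleph_0}$ maximal modal companions.
\end{theorem}

\begin{proof}
Read $\D$ as $\langle0\rangle$ and measure height along $R_0$. Lemmas~\ref{many} and~\ref{ladder} remain valid. By taking a disjoint union, obtain a frame $F$ of the above kind refuting all unprovable sequents. Form $F_S$ by adding $R_0$-edges only.

If $xR_ny$ and $n>0$, then $yR_0y$, so $y$ sees all of $G_S$. Hence $F_S$ is again a frame of the above kind. Extend any valuation on $F$ by making all variables false on $G_S$. A positive formula true at a point of $G_S$ then follows from some $\D^k\top$. So the new edges do not change the truth of positive formulas in $F$, and $\Log(F_S)$ is a companion.

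Points satisfying $\D\langle1\rangle\top$ have infinite height. Moreover, $\D\langle1\rangle\top\land A_*\nvdash B_*$. To see this, give the root of the transitive tree of $A_*$ one more $R_0$-successor, reflexive in $R_0$ and $R_1$, at which all variables are false. Apply Lemmas~\ref{ladder} and~\ref{many}.
\end{proof}

\section{Decidable maximal companions}

The maximal companions obtained so far come from Zorn's lemma. We now construct some effectively. In this section there is one diamond, and $P$ is $\Kp$ or $\Kxp$. We refer to the latter as the \emph{transitive case}.

\begin{theorem}\label{dec}
Each of the unimodal logics $\Kp$ and $\Kxp$ has a decidable maximal modal companion with the finite model property.
\end{theorem}

A \emph{stage} of size $N$ is a frame with points $o$ and $c_n,f_n,x_n$ $(n<N)$ such that:
\begin{enumerate}
\item $o$ sees exactly itself;
\item $c_n$ sees exactly $c_0,\dots,c_{n-1}$, and $f_n$ sees exactly $f_0,\dots,f_{n-1}$;
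\item the successors of $x_n$ are $o$, $c_0,\dots,c_n$, an initial segment (possibly empty) of $f_0,\dots,f_{n-1}$, and some of $x_0,\dots,x_{n-1}$;
\item in the transitive case, the relation is transitive.
\end{enumerate}
A stage \emph{extends} its generated subframes formed by $o$ and the points with indices below a given bound. An $x$-point is \emph{idle} if no point sees it and it sees only $o$ and $c$-points.

Call a valuation \emph{marked} if $p\land q$ is true at $f_0$ and false at $c_0$. Put $\gamma_n=\D^n\top\land\Box^{n+1}\bot$ and $\mu=\D^{\le1}(p\land q\land\Box\bot)$. Under a marked valuation, each point $w$ of any stage is defined by the following formula $\delta(w)$:
\begin{align*}
\delta(f_n)&=\gamma_n\land\mu, & \delta(o)&=\D\top\land\Box\D\top,\\
\delta(c_n)&=\gamma_n\land\neg\mu, & \delta(x_n)&=\D\delta(o)\land\D\delta(c_n)\land\neg\D\delta(c_{n+1}).
\end{align*}

A \emph{$k$-path} is a path consisting of $k$ $x$-points, each of which sees $f_k$. A stage \emph{obeys} $k$ if every point that sees the first point of a $k$-path also sees $x_0,\dots,x_{k-1}$. A stage of size $k$ obeys $k$ vacuously.

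The proof of Theorem~\ref{dec} is based on three lemmas.

\begin{lemma}\label{trigger}
For each $k\ge2$ there are $A,B$ with $A\nvdash_PB$ and the following property. If $A\land\neg B$ is true at a point $y$ of a stage, then the valuation is marked, and $y$ sees both $f_k$ and the first point of a $k$-path.
\end{lemma}

\begin{proof}
Let $D_0=p\land q$ and $D_{j+1}=p\land q\land\D D_j$. Then $D_j$ implies every positive formula in $p,q$ of depth at most $j$. Put $j_i=k+2i$ and
\begin{align*}
A_0&=\D\D p\land\D\D q, & A_{i+1}&=\D D_{j_i}\land\D(\D^{j_i+1}\top\land A_i),\\
B_0&=\D(\D p\land\D q), & B_{i+1}&=\D(\D^{j_i+1}\top\land B_i).
\end{align*}
Notice that $d(B_i)\le j_i$. We take $A=A_{k+1}$ and $B=B_{k+1}$.

Each $A_i\to B_i$ fails at a point of infinite height in a transitive model. For $i=0$, let the root of the transitive tree of $A_0$ also see a reflexive point where $p,q$ are false. For the induction step, take a new root that sees the previous model and a transitive irreflexive chain of height $j_i$ on which $p,q$ are true. Thus $A\nvdash_PB$.

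In a stage, a point $y_{i+1}\models A_{i+1}\land\neg B_{i+1}$ sees points $y_i\models A_i\land\neg B_i$ and $z_i\models D_{j_i}$. As $z_i\models B_i$, its height is exactly $j_i$. Therefore $z_i$ is $c_{j_i}$ or $f_{j_i}$, and $p\land q$ holds at the dead end of the corresponding chain. Starting from $y=y_{k+1}$, we obtain $y_k,\dots,y_0$ in this way.

The point $y_0$ has two successors with incomparable successor sets. So $y_0=x_n$ for some $n\ge1$, and all $y_i$ are $x$-points. Since $y_0$ sees $c_1$ and refutes $B_0$, we have $c_0\nvDash p\land q$. Hence $z_i=f_{j_i}$ for all $i$. So the valuation is marked, $y$ sees $f_k$, and $y_k,\dots,y_1$ is a $k$-path.
\end{proof}

In the next two lemmas, $U$ is a stage of size $N$ obeying all members of a set $\cK\subseteq\{2,\dots,N\}$. A \emph{$\cK$-extension} of $U$ is a stage that extends $U$ and obeys all members of $\cK$.

\begin{lemma}\label{refute}
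If $A\nvdash_PB$, then $A\land\neg B$ is satisfiable in a $\cK$-extension of $U$.
\end{lemma}

\begin{proof}
Let $T$ be the tree of $A$, regarded as a Kripke model and transitively closed in the transitive case. It maps homomorphically into every (transitive) model of $A$. So, by completeness, its root refutes $B$.

Call variables and formulas of the form $\D C$ \emph{prime}. Every positive formula is equivalent to the conjunction of its prime conjuncts. In the extension we make all variables true at the $f$-points, and false at $o$, at the $c$-points and at the $x$-points of $U$.

For each $y\in T$ and each prime subformula $D$ of $B$ false at $y$, we define a point $\langle y,D\rangle$ by induction on the height $h$ of $y$.
\begin{enumerate}
\item If $D$ has no variables, it is $f_h$.
\item If $D$ is a variable, it is a new $x$-point that carries the variables of $y$ and sees $f_h$.
\item If $D=\D C$ has variables, it is a new $x$-point that carries the variables of $y$. For each successor $y'$ of $y$, choose a prime conjunct $D'$ of $C$ false at $y'$, and let $\langle y,D\rangle$ see $\langle y',D'\rangle$. In the transitive case, if $D'$ is a variable, use $\langle y',D\rangle$ instead. This point is defined, since $y'\nvDash D$ by transitivity.
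\end{enumerate}
Give the new points increasing indices in the order of their construction, all greater than $N$ and than the height of $T$. Fill the gaps with idle points, and add the edges required by the definition of a stage.

By induction, $\langle y,D\rangle$ satisfies every positive formula true at $y$. Here we use that $f_h$ satisfies all positive formulas of depth at most $h$.

Also by induction, $\langle y,D\rangle\nvDash D$. In case 1 this holds because the truth of $D$ depends only on height, and case 2 is immediate. In case 3 we check that all successors refute $C$. The chosen ones refute the respective $D'$. The points $o$ and $c_n$ refute $C$ because $C$ has a variable. The $f$-points added to complete an initial segment below some $f_{h'}=\langle y',D'\rangle$ have smaller height, so they refute $D'$. In the transitive case each chosen successor refutes a diamond formula, either $D'$ or $D$, and therefore all its successors refute $C$.

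Taking the root of $T$ and a conjunct of $B$ false there, we obtain a point satisfying $A\land\neg B$.

It remains to make the stage obey $\cK$. Let $y_1,\dots,y_k$ be a $k$-path with $k\in\cK$. We claim that if $1\le i\le k-m$, then every positive formula true at $x_m$ is true at $y_i$. As $x_m\in U$, no variable is true there. Suppose $x_m\models\D E$.
\begin{itemize}
\item If the witness is $x_{m'}$, then $m'<m$, and $y_{i+1}\models E$ by induction.
\item If the witness is $f_j$, then $j<k$, so $y_i$ sees it.
\item Otherwise $E$ has no variables, and it is true at $o$.
\end{itemize}
This proves the claim.

Suppose a point $x$ sees $y_1$ but not $x_m$, where $m<k$. Then $x\notin U$. Add the edge from $x$ to $x_m$, and in the transitive case take the transitive closure. By the claim, whenever a positive formula $E$ was true at the target of a new edge, $\D E$ was already true at its source. So no positive formula changes its truth value anywhere. After finitely many such steps we obtain a $\cK$-extension.
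\end{proof}

\begin{lemma}\label{small}
Given $U$, $\cK$ and $\phi$, it is decidable whether $\phi$ is satisfiable in a $\cK$-extension of $U$.
\end{lemma}

\begin{proof}
Write $\phi$ with $\D$ as the only modality, and let $s$ be the number of its subformulas. Suppose $\phi$ is true at a point $w_0$ of a $\cK$-extension. We produce such an extension of size at most $N+2s+(s+1)^s$, which suffices.

Let $X$ be the set of $x$-points outside $U$. For $w\in X$ and each subformula $\D\psi$ true at $w$, choose a \emph{witness}, that is, a successor satisfying $\psi$. Choose it outside $X$ if possible, and otherwise with the least index. \emph{Select} the points of $X$ reachable from $w_0$ by at most $s$ passages to a witness. There are at most $(s+1)^s$ of them.

In the transitive case, a witness in $X$ for $\D\psi$ refutes $\D\psi$. Thus each passage within $X$ decreases the set of true diamond subformulas. It follows that all witnesses in $X$ of selected points are selected.

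Keep $o$ and all points with the following indices:
\begin{itemize}
\item the indices below $N$, and those of the selected points;
\item for each subformula $\psi$, the least $n$ with $c_n\models\psi$ and the least $n$ with $f_n\models\psi$, when they exist.
\end{itemize}
Delete edges to make the remaining unselected points of $X$ idle. In the nontransitive case, also delete all edges between selected points except those from a point to its witnesses. After renumbering we have a stage extending $U$. It obeys $\cK$, since its $k$-paths were $k$-paths before and the selected points retain their edges into $U$.

A point that saw a $c$- or $f$-point satisfying $\psi$ also saw the least such point of the same chain, which is kept. So induction on subformulas shows that their truth is preserved in $U$ and on the two chains. In the transitive case it is also preserved at the selected points. In the nontransitive case, at a selected point reached in $i$ passages it is preserved for subformulas of depth at most $s-i$. Hence $\phi$ is still true at $w_0$ or, if $w_0$ lies on a chain, at the least point of that chain satisfying $\phi$.
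\end{proof}

\begin{proof}[Proof of Theorem~\ref{dec}]
Effectively enumerate all modal formulas as $\psi_0,\psi_1,\dots$. Let $U_0$ be the stage of size $2$ with idle $x$-points. Given $U_0,\dots,U_i$, let $\cK_i$ be the set of their sizes. Inductively, $U_i$ obeys $\cK_i$.

If $\psi_i$ is satisfiable in a $\cK_i$-extension of $U_i$, let $U_{i+1}$ be the first proper extension of this kind in a fixed effective enumeration of stages. Otherwise extend $U_i$ by one index, with an idle $x$-point. By Lemma~\ref{small} the sequence is computable. Let $U_\infty$ be its union and $L=\Log(U_\infty)$.

Since $L=\bigcap_i\Log(U_i)$, it has the finite model property. All later stages are $\cK_i$-extensions of $U_i$. So $\psi_i$ is satisfiable in $U_\infty$ iff it is satisfiable in $U_{i+1}$, and $L$ is decidable. By Lemma~\ref{refute}, $L$ is a companion of $P$.

Suppose $\phi\notin L$. Then $\phi$ is false, under some valuation, at a point $w_0$ of some $U_i$. Let $k$ be the size of $U_i$. Obtain $\phi'$ by replacing each variable with the disjunction of the formulas $\delta(w)$ over the points $w\in U_i$ where it is true. Then $\phi'$ is false at $w_0$ under every marked valuation.

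Take $A,B$ from Lemma~\ref{trigger} for this $k$. If $y\models A\land\neg B$ in $U_\infty$, then the valuation is marked and $y$ sees $f_k$. As $U_\infty$ obeys $k$, the point $y$ also sees $x_0,\dots,x_{k-1}$. So $y\models\D^{\le2}\neg\phi'$. Thus $\neg\phi$ is unavoidable, and no companion extending $L$ contains $\phi$.
\end{proof}

\section{Modal companions of $\Sxp$}

The logic $\Sxp$ needs a rule with an empty left-hand side, so Theorem~\ref{nogreat} does not apply to it. Recall that $\Grzt$ is the extension of $\Grz$ by $\D\Box p\to\Box\D p$. We use three standard facts (see \cite{CZ}).
\begin{enumerate}
\item $\Grzt$ is the logic of the finite posets with a least and a greatest element.
\item An $\mathbf{S4}$-algebra generated, as a Boolean algebra, by its open elements validates $\Grz$.
\item For a finite rooted poset $F$ there is a formula, the Jankov--Fine formula of $F$, that is refutable in a finite poset iff some generated subframe of that poset maps p-morphically onto $F$.
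\end{enumerate}

\begin{theorem}\label{grz}
The intersection of all maximal modal companions of $\Sxp$ is $\Grzt$. The logic $\Sxp$ has no greatest modal companion.
\end{theorem}

Let $T$ be a finite tree, viewed as a poset with least element $0$. A \emph{copy} of $T$ in a preordered frame consists of points $x_v$ and upward closed sets $V_v$, for $v\in T$, such that
$$v\le w\ \Longrightarrow\ x_v\le x_w\text{ and }V_w\subseteq V_v,\qquad\qquad x_v\in V_u\iff u\le v.$$

\begin{lemma}\label{copy}
There are positive formulas $A_v,B_v$ $(v\in T)$ with $A_0\nvdash_{\Sxp}B_0$ and the following property. Every point $x_0\models A_0\land\neg B_0$ of a preordered model is the root of a copy of $T$ in which $V_v$ is the truth set of $\neg B_v$.
\end{lemma}

\begin{proof}
With $w$ ranging over the children of $v$, put
$$B_v=\D\Bigl(p_v\land\bigwedge_wB_w\Bigr),\qquad
A_v=\bigwedge_{u<v}p_u\land\bigwedge_{u\nleq v}B_u\land\bigwedge_w\D A_w.$$
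On $T$ make $p_u$ false exactly at $u$. Induction from the leaves shows that $v\nvDash B_u$ iff $u\le v$, and then that $v\models A_v$. So $A_0\nvdash B_0$.

In any preordered model the sets $V_v$ are upward closed and decrease along $T$. Given $x_v\models A_v\land\neg B_v$ and a child $w$ of $v$, choose $x_w\ge x_v$ satisfying $A_w$. It refutes $B_v$, but satisfies $p_v$ and $B_{w'}$ for all the other children $w'$. So it refutes $B_w$. The points obtained in this way form a copy.
\end{proof}

\begin{lemma}\label{sub}
If $A\nvdash_{\Sxp}B$, there is a finite tree $T$ with the following property. For every copy of $T$ in a preordered frame with root $x_0$, the modal algebra generated by the sets $V_v$ has a subalgebra that validates $\Grzt$ and refutes $A\to B$.
\end{lemma}

\begin{proof}
Let $T_0$ be the reflexive transitive tree of $A$. Its root refutes $B$. Obtain $T$ by giving each $v\in T_0$ a new child $v^+$.

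Let $Z_0$ be the union of all $V_{v^+}$ and of all $V_u\cap V_v$ with $u,v$ incomparable. Let $Z$ consist of $Z_0$ and the points that see no point of $Z_0$. Then $Z$ is upward closed, and every point sees a point of $Z$. For $v\in T_0$ we have $x_v\notin Z$, since $x_v\notin Z_0$ and $x_v\le x_{v^+}$.

Consider the upward closed members of the given modal algebra that contain $Z$, and let $\mathfrak B$ be the Boolean algebra they generate. Each $X\in\mathfrak B$ either contains $Z$ or is disjoint from it. In the first case $\Box X$ is one of the generators and $\D X$ is the whole frame. In the second case $\Box X=\emptyset$. So $\mathfrak B$ is a modal subalgebra, and it validates $\Grzt$.

For $y\notin Z$, the set $\{u:y\in V_u\}$ is a nonempty chain in $T_0$. Let $f(y)$ be its greatest element. The map $f$ is monotone, its fibres belong to $\mathfrak B$, and $f(x_v)=v$ for $v\in T_0$. Make a variable true at $y$ iff $y\notin Z$ and it is true at $f(y)$. Then $x_0\models A$.

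Every positive formula true at $y\notin Z$ is true at $f(y)$. This follows by induction, since a positive formula true at a point of $Z$ has no variables and so holds throughout $T_0$. Hence $x_0\nvDash B$.
\end{proof}

In particular, if every finite tree order-embeds into some member of a class of posets, then the logic of that class is a companion of $\Sxp$. Indeed, one can take $V_v=\{y:y\ge x_v\}$.

\begin{proof}[Proof of Theorem~\ref{grz}]
Let $L$ be a companion. By Lemma~\ref{copy}, its canonical model contains a copy of every finite tree, with definable sets $V_v$. Apply Lemma~\ref{sub} in the submodels generated by the roots of these copies. It shows that the extension of $L$ by $\Grzt$ is a companion. So all maximal companions contain $\Grzt$.

Now let $\phi\notin\Grzt$. It is refuted on a finite poset $F$ with least element $0$ and greatest element $1$. Put $l=|F|$. For a finite tree $T$ define a poset $T^F$ as follows. For each $x\in T$ and each family $(z_v)_{v\in F}$ of nodes strictly above $x$, add a new \emph{block} $\{g_v:v\in F\}$ ordered as $F$, with $x<g_0$ and $g_v<z_v$. Then take the transitive closure.

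Let $\cW$ be the class of all $T^F$. The blocks create no new comparabilities in $T$, so $\Log(\cW)$ is a companion. We show that $\neg\phi$ is unavoidable in $\cW$.

One can pass from one block to another only through a node of $T$. Hence for every chain $y_0<\dots<y_l$ in $T^F$ there is a node $t\in T$ with $y_0\le t\le y_l$.

Apply Lemma~\ref{copy} to the tree consisting of a stem of $l+1$ nodes, on top of which there are $l$ branches of $l+1$ nodes each. Index the branches by $v\in F$, and let $b_v$ be the first node of branch $v$. Put
$$\psi_v=\neg B_{b_v}\land\bigwedge_{w\ne v}B_{b_w}.$$
Suppose $x_0\models A_0\land\neg B_0$ in $T^F$, and consider the resulting copy. Choose a node $x\in T$ between the ends of its stem, and a node $z_v\in T$ between the ends of each branch. Then $x<z_v$, and $z_v\in V_{b_w}$ iff $v=w$. So $z_v\models\psi_v$, and for $w\ne v$ no point comparable with $z_v$ satisfies $\psi_w$.

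In the block added for $x$ and $(z_v)$ we therefore have $g_v\models\D\psi_w$ iff $v\le w$. Every other point above $g_0$ satisfies at most one formula $\D\psi_w$. For $v\ne1$ put
$$\delta_v=\bigwedge_{w\ge v}\D\psi_w\land\bigwedge_{w\ngeq v}\neg\D\psi_w,$$
and let $\delta_1=\bigwedge_{v\ne1}\neg\delta_v$.

The subframe generated by $g_0$ maps p-morphically onto $F$, by sending $g_v$ to $v$ and all other points to $1$. The formulas $\delta_v$ define the fibres of this map. Replace each variable of $\phi$ by the disjunction of the $\delta_v$ over the points $v$ where the refuting valuation makes it true. For the resulting formula $\phi'$ we have $x_0\models\D\neg\phi'$. So $\neg\phi$ is unavoidable, and a maximal companion extending $\Log(\cW)$ omits $\phi$. This proves the first statement.

A greatest companion would be the only maximal one, and so would equal $\Grzt$. However, the logic of finite binary trees is a companion that is not contained in $\Grzt$. To see this, let $F$ consist of three incomparable points together with a bottom and a top. Under a p-morphism of a finite binary tree onto $F$, a maximal preimage of the bottom would need three children. So the Jankov--Fine formula of $F$ is valid in all finite binary trees, although it does not belong to $\Grzt$.
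\end{proof}

The following questions are not settled by our results.

\begin{description}
\item[Problem 1.] Does Theorem~\ref{cont} extend to all unbounded systems with nonempty sides over finite alphabets? Theorem~\ref{nogreat} guarantees only two maximal companions for them.
\item[Problem 2.] Does $\Kp$ or $\Kxp$ have a finitely axiomatizable maximal companion?
\item[Problem 3.] Does $\Kxp$ have a decidable maximal companion containing $\GL$? The frames used for Theorem~\ref{dec} have a reflexive point.
\end{description}

The closest predecessor of this paper is the work of Svyatlovskiy \cite{Svy22}, which contains the case $\Kxp$ of Theorem~\ref{nogreat} and a partial description of the companions of $\Kxp$. To our knowledge, the fact that $\GL$ is not maximal is also due to him. The existence of a companion in Theorem~\ref{nogreat}, and frames built from formulas and theories, are known from Kikot et al.\ \cite{KKTWZ}. Our argument for erasing rules extends the example $\D p\vdash p$ of \cite{Bek15}.

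Theorems~\ref{nogreat} and~\ref{cont} are parallel to the results of Kirk \cite{Kirk} and Chagrov \cite{Cha92} on intermediate logics with the disjunction property, and share with them the strategy of constructing incompatible logics. Theorem~\ref{grz} should be compared with Jankov's theorem \cite{Jan68} that the logic of weak excluded middle is the greatest intermediate logic with the intuitionistic negation-free fragment. The points $\langle y,D\rangle$ in Lemma~\ref{refute} are inspired by homomorphism duals of trees \cite{NT}, and Lemma~\ref{small} uses selective filtration as in \cite{Fine,CZ}.

\end{document}
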